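# One Output, Many Models in Implicit Deep Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An implicit model is trained through a fixed number $N$ of solver iterations. For affine overparametrized models, Ramzi et al. (2023) showed that changing $N$ afterwards cannot lower the loss, and that implicit differentiation and unrolling find the same solution. Their argument inverts the map from the model to the $N$-th iterate, which is linear for their solvers. For the adaptive solvers used in Deep Equilibrium Networks, this map is nonlinear even on an affine problem. We ask how many models share a given $N$-th iterate.

For conjugate gradients and MINRES in dimension $d$, the largest generic number is exactly $\sum_{j<N}2^j\binom{d-N-1+j}{j}$. For Anderson acceleration and Broyden's methods the number is generically odd, hence nonzero, whether or not the solver converges. For Krylov solvers on positive definite problems, including full-memory Anderson acceleration, there is a sharp threshold at condition number 2. Up to it, the model is unique and implicit differentiation finds it. Beyond it, for every large $N$, there can be exponentially many optimal models, unrolling can have exponentially many spurious minima, and implicit differentiation can fail from almost every initialization.

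## 1 Introduction

An implicit model with parameters $\theta$ outputs the root $z^\star(\theta)$ of an inner problem $f(z,\theta)=0$. Deep Equilibrium Networks (DEQs; Bai et al., 2019) are the standard example. During training, the root is replaced by the $N$-th iterate $z_N(\theta)$ of a solver, so one actually solves

$$\theta^{\star,N}\in\operatorname*{arg\,min}_\theta\ L_N(\theta),\qquad L_N(\theta)=\ell(z_N(\theta)).\tag{P}$$

Ramzi et al. (2023) study the loss increase $D(N,\Delta N)=L_{N+\Delta N}(\theta^{\star,N})-L_N(\theta^{\star,N})$. For overparametrized affine problems they prove $D\ge0$, which they call Inner Iterations Overfitting (I2O). They also prove that, for large $N$, descent with the gradient given by the implicit function theorem (IFT) converges to the solution of (P).

Both results rest on a property they name *time-invertibility*: $z_N$ is an invertible affine function of the bias of the inner problem. It holds for solvers whose coefficients are fixed in advance. As they point out, DEQs instead use Anderson acceleration (Anderson, 1965) or Broyden's method (Broyden, 1965). These solvers are *adaptive*: their coefficients depend on $\theta$. This leads to the following question.

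> **Question.** Can a truncated adaptive solver be inverted? How many implicit models produce a given output after $N$ iterations?

The answer decides whether (P) specifies a model at all. Two parameters with the same $N$-th iterate have the same training loss, but they may differ after one more iteration.

Earlier work describes this map locally. Gratton et al. (2014) compute the Jacobian of conjugate gradients (CG), and Hovland and Hückelheim (2024) test differentiation through other Krylov solvers numerically. In statistics, Butler and Denham (2000) and Foschi (2025) describe the ratios between the coordinates of $z_N$ and those of $z^\star$. To our knowledge, the preimages of $z_N$ have not been studied. We make three contributions:

- The **exact maximal number of models** with a given generic CG or MINRES iterate (Theorem 1). These models turn out to be the critical points of a Gaussian likelihood.
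- The **extension of I2O to Anderson acceleration and Broyden's methods**, for every $N$ and almost every matrix, with no convergence assumption (Theorem 3 and Corollary 1).
- A **sharp threshold at condition number 2**, both for invertibility (Theorem 2) and for the agreement of IFT and unrolling (Theorem 4).

## 2 Background on adaptive solvers

Let $f(z,\theta)=Az-\theta$ and $r_k=f(z_k,\theta)$. All solvers start at $z_0=0$, use exact arithmetic, and stay at the root if they reach it. Norms are Euclidean unless stated otherwise.

**Anderson acceleration.** Fix a relaxation $\eta>0$ and a memory $M\le\infty$. Let $\bar z_k$ minimize $\|f(\cdot,\theta)\|$ over the affine hull of the window $z_{\max(0,k-M)},\dots,z_k$. Then $z_{k+1}=\bar z_k-\eta f(\bar z_k,\theta)$.

**Broyden's methods.** With $\delta_k=z_{k+1}-z_k$ and $B_0^{-1}=H_0=\eta I$, the two variants are

$$z_{k+1}=z_k-B_k^{-1}r_k,\qquad B_{k+1}=B_k+\frac{(A\delta_k-B_k\delta_k)\delta_k^\top}{\|\delta_k\|^2},$$

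$$z_{k+1}=z_k-H_kr_k,\qquad H_{k+1}=H_k+\frac{(\delta_k-H_kA\delta_k)(A\delta_k)^\top}{\|A\delta_k\|^2}.$$

**Krylov solvers.** Let $A$ be symmetric positive definite, $s\in\{1,2\}$ and $\eta\ge0$. Set

$$\bar z_N=\operatorname*{arg\,min}_{z\in\operatorname{span}(\theta,\dots,A^{N-1}\theta)}\|A^{s/2}(z-z^\star)\|,\qquad z_N=\bar z_N-\eta f(\bar z_N,\theta).\tag{1}$$

For $\eta=0$ this is CG ($s=1$) or MINRES ($s=2$). For $s=2$ and $\eta>0$, it is iterate $N+1$ of Anderson acceleration with $M=\infty$ (Walker and Ni, 2011).

## 3 Theory of truncated adaptive solvers

We begin with an example. Take $A=\operatorname{diag}(1,2,4)$ and two CG iterations. The three parameters

$$\theta=(7,28,0),\qquad(9,27,3),\qquad(9,27,-3)$$

all give $z_2=y=(7,14,0)$. The first lies in two eigenspaces, so CG is exact. For the other two, $y=\frac7{27}(4I-A)\theta$, and $\theta-Ay=(2,-1,\pm3)$ is orthogonal to $\theta$ and $A\theta$. With $\ell(z)=\frac12\|z-y\|^2$, all three solve (P). Yet $D(2,1)$ is $0$ for the first and $77/32$ for the others.

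**Main result and threshold.** We work in the overparametrized regime of Ramzi et al., taking the bias itself as the parameter.

**Assumption 1 (Affine problem).** $f(z,\theta)=Az-\theta$ with $A\in\mathbb R^{d\times d}$ invertible, and $\ell(z)=\frac12\|z-y\|^2$.

We call $\theta$ a *fit* if $z_N(\theta)=y$. Distinct fits have distinct roots $z^\star=A^{-1}\theta$.

**Assumption 2 (Krylov solver).** $A$ is symmetric positive definite and $z_N$ is given by (1).

> **Main result**
>
> **Theorem 1 (Number of fits).** Under Assumptions 1 and 2, let $\eta=0$ and $1\le N<d$. For every $A$ and almost every $y$, the number of fits is at most
> $$R(d,N)=\sum_{j=0}^{N-1}2^j\binom{d-N-1+j}{j}.$$
> Equality holds on a nonempty open set of pairs $(A,y)$.

For instance, $R(d,2)=2d-3$ and $R(N+1,N)=2^N-1$. For fixed $N$, $R(d,N)\sim(2d)^{N-1}/(N-1)!$. The proof, in Appendix A, starts from a variational principle for running the solver backwards.

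**Lemma 1 (Fits are critical points).** Let $\eta=0$, let $A=\operatorname{diag}(\lambda_i)$, and suppose that no $y_i$ vanishes. Put $w_i=\lambda_i^sy_i^2$ and $\mathcal L_N=\{(h(\lambda_i))_i:\deg h\le N,\ h(0)=0\}$. Then $z_i^\star=y_i/\sigma_i$ defines a bijection between the fits and the critical points of

$$\Psi(\sigma)=\sum_iw_i\Big(\log|\sigma_i|+\frac1{\sigma_i}\Big)\quad\text{on }\mathcal L_N\cap(\mathbb R\setminus\{0\})^d.$$

*Proof.* The Krylov space is $\{(h_iz_i^\star)_i:h\in\mathcal L_N\}$. So $z_N=y$ if and only if $y_i=\sigma_iz_i^\star$ for some $\sigma\in\mathcal L_N$ and $\sum_i\lambda_i^s(y_i-z_i^\star)h_iz_i^\star=0$ for all $h\in\mathcal L_N$. After substituting $z_i^\star=y_i/\sigma_i$, this sum is $\sum_iw_i(\sigma_i^{-1}-\sigma_i^{-2})h_i=d\Psi(\sigma)h$. ∎

For positive $\sigma$, the function $\Psi$ is a weighted Gaussian negative log-likelihood with variances $\sigma_i$. We can therefore use the count of complex critical points due to Eur et al. (2021), and we then show that all of them can be real.

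That construction uses widely separated eigenvalues. The next result locates the condition number at which uniqueness is lost. Let $\mathcal P(\kappa,d)$ be the set of pairs $(A,y)$ with $A$ symmetric and spectrum in $[1,\kappa]$.

**Theorem 2 (Threshold for invertibility).** Under Assumptions 1 and 2, fix $\kappa>1$ and $0\le\eta\le2/\kappa$.

(a) If $\kappa\le2$ and $N\ge2$, then $z_N$ is a bi-Lipschitz bijection of $\mathbb R^d$ for every problem in $\mathcal P(\kappa,d)$.

(b) If $\kappa>2$, there are $c>0$ and $N_0$ such that, for all $d>N\ge N_0$, the problems in a nonempty open subset of $\mathcal P(\kappa,d)$ have at least $2^{cN}$ fits.

The proof, in Appendix B, also describes these fits. It builds a problem with at least $cN$ distinguished eigen-coordinates, on which $y_i\in[1/\kappa,1]$. For each nonempty set $T$ of these coordinates, some fit satisfies

$$D(N,\Delta N)=\tfrac12\sum_{i\in T}y_i^2+o(1)\qquad\text{for all }\Delta N\ge1,\tag{2}$$

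with an error exponentially small in $N$. One extra iteration erases the coordinates in $T$ and preserves the others.

For a symmetric DEQ layer $z\mapsto Wz+\theta$ with $\|W\|\le\rho$, we have $\kappa=(1+\rho)/(1-\rho)$. The threshold is then $\rho=1/3$.

**I2O for Anderson acceleration and Broyden's methods.** On a general matrix these solvers may diverge or break down. We show that fits still exist, using only their behavior on easy problems.

**Assumption 3 (Arithmetic solver).** The vector $z_N$ is computed from $(A,\theta)$ by a bounded number of arithmetic operations and tests for equality to zero. Moreover, for each $A$ in some nonempty open set $\mathcal O$ of invertible matrices, $z_N$ is defined and continuous on $\mathbb R^d$, and $\|z_N-z^\star\|\le\rho\|z^\star\|$ for some norm and some $\rho<1$.

**Lemma 2.** For all $N\ge1$ and $\eta>0$, Assumption 3 holds for both Broyden methods and for Anderson acceleration with any memory.

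**Theorem 3 (Parity).** Under Assumptions 1 and 3, the number of fits is finite and odd for all $(A,y)$ outside a proper algebraic subset of $\mathbb R^{d\times d}\times\mathbb R^d$.

Both are proved in Appendix C. The matrix in Theorem 3 need not belong to $\mathcal O$.

**Corollary 1 (I2O).** Under Assumption 3, the following holds for almost every $A$. For every continuous loss $\ell$ and every solution of (P), $D(N,\Delta N)\ge0$ whenever it is defined.

*Proof.* By Theorem 3 and Fubini's theorem, $z_N$ has dense image for almost every $A$. Hence $L_N(\theta^{\star,N})=\inf\ell$. ∎

## 4 Robustness of IFT and unrolling to adaptive solvers

Unrolling follows the gradient of $L_N$. Under Assumption 1, IFT descent is

$$\theta^{n+1}=\theta^n-\alpha A^{-\top}\big(z_N(\theta^n)-y\big).\tag{3}$$

With the fixed-point solver $z_{k+1}=z_k-\eta r_k$ and $0<\eta<2/\kappa$, both methods work throughout $\mathcal P(\kappa,d)$, for every $N\ge1$. Indeed, $L_N$ is a strongly convex quadratic, and (3) converges for $\alpha\le1$ because $A^{-2}(I-(I-\eta A)^N)$ has spectrum in $(0,2)$. A Krylov solver can break either method.

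**Theorem 4 (Threshold for training).** Work in the setting of Theorem 2.

(a) Let $\kappa\le2$ and $N\ge2$. The fit is the only local minimizer of $L_N$. For every $\alpha\in(0,1]$, (3) converges to it linearly from every initialization.

If $\kappa>2$, there are $c>0$ and $N_0$ such that, for all $d>N\ge N_0$, each of the following holds on a nonempty open subset of $\mathcal P(\kappa,d)$.

(b) *Unrolling has spurious minima.* There is exactly one fit, and for some $\alpha>0$, (3) converges to it from every initialization. However, $L_N$ has at least $2^{cN}$ local minimizers with positive loss.

(c) *IFT descent fails.* There is exactly one fit, and the Hessian of $L_N$ there is positive definite. However, for all but at most $d$ values of $\alpha>0$, the initializations from which (3) converges form a Lebesgue-null set.

The proof is in Appendix D. By (c), no budget $N<d$ depending only on $\kappa$ guarantees convergence for all larger budgets, although the solver's relative error is exponentially small in $N$.

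## 5 Conclusion

Of the two halves of time-invertibility, surjectivity survives generically for adaptive solvers, and I2O with it. For Krylov solvers, injectivity is lost beyond condition number 2. The amount of I2O then depends on which optimum is selected, and IFT and unrolling are no longer interchangeable.

Our results concern affine problems with a trained bias, in exact arithmetic. The open sets we construct may be small, and their targets have coordinates of very different sizes. We ran no experiments and make no claim about how often these cases occur in trained networks. We have not determined the count or the threshold for Broyden's methods or finite-memory Anderson acceleration.

## A Proof of the main result

We use the following theorem of Eur et al. (2021, Theorem 1.1, Corollary 1.2 and Proposition 1.3). Let $\mathcal L\subset\mathbb C^n$ be a subspace of dimension $N$ whose matroid is loopless, with characteristic polynomial $\chi$. For generic $c\in\mathbb C^n$, the system

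$$\sigma\in\mathcal L\cap(\mathbb C^*)^n,\qquad(c_i\sigma_i^{-2}-\sigma_i^{-1})_i\in\mathcal L^\perp\tag{4}$$

has $(-2)^N\chi(1/2)$ solutions, counted with multiplicity. For the uniform matroid of rank $N$ on $d$ elements, this number is $R(d,N)$.

**Upper bound.** Diagonalize $A$. If it has at most $N$ distinct eigenvalues, the solver is exact and there is one fit. Otherwise, the coefficients of $\sigma(\lambda)=\sum_{k=1}^Na_k\lambda^k$ are coordinates on $\mathcal L_N$.

The map $(\sigma,w)\mapsto d\Psi(\sigma)\in\mathcal L_N^*$ is a submersion. To see this, let $h\in\mathcal L_N$ annihilate the image of its differential. Varying $w_i$ gives $(\sigma_i-1)h_i=0$. Varying $\sigma$ along $h$ then gives

$$0=\sum_iw_i(2-\sigma_i)\sigma_i^{-3}h_i^2=\sum_iw_ih_i^2,$$

so $h=0$. By parametric transversality, all critical points are nondegenerate for almost every $w$, hence for almost every $y$.

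Suppose there were $R(d,N)+1$ nondegenerate critical points. They persist under small perturbations, so we may take the $\lambda_i$ distinct and the $w_i$ rational. After scaling, the $w_i$ are positive integers. Repeat coordinate $i$ exactly $w_i$ times. The critical points now solve (4) with $c=(1,\dots,1)$, and they persist for nearby generic $c$.

The matroid of $\mathcal L_N$ is uniform, by the Vandermonde determinant. Repeating coordinates preserves the lattice of flats, and therefore $\chi$. So (4) has only $R(d,N)$ solutions, a contradiction. Lemma 1 gives the bound.

**Attainment.** Put $R(N,N)=1$. We have $R(d,1)=1$, and Pascal's rule gives

$$R(d,N)=R(d-1,N)+2R(d-1,N-1)\qquad(2\le N<d).$$

We construct $0<\lambda_1<\dots<\lambda_d$ and positive weights such that, for every $N\le d$, $\Psi$ has at least $R(d,N)$ nondegenerate real critical points on $\mathcal L_N$. Two cases hold for any choice. For $N=d$, take $\sigma=(1,\dots,1)$. For $N=1$, $\Psi$ equals $C\log|a_1|+C'/a_1$ up to a constant, with $C,C'>0$.

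Proceed by induction on $d$, and let $2\le N<d$. Let $\psi(a',a_N)$ be the function for the first $d-1$ nodes, where $a'=(a_1,\dots,a_{N-1})$. We claim that

$$\partial_{a'}\psi(a',0)=0\quad\Longrightarrow\quad\partial_{a_N}\psi(a',0)\ne0.\tag{5}$$

Indeed, the derivative of $\psi$ in the direction $\lambda(1-\sigma(\lambda))\in\mathcal L_N$ is $-\sum_{i<d}w_i\lambda_i(1-\sigma_i)^2/\sigma_i^2$. It is negative, because the nonzero polynomial $1-\sigma$ has at most $N-1<d-1$ roots.

Add the node $\lambda_d=1/\tau$ with weight $\omega$. Replace the coordinate $a_N$ by $x=\tau^N\sigma_d=a_N+\sum_{k<N}\tau^{N-k}a_k$. Up to a constant, the new function is

$$\psi_\tau(a',x)+\omega\big(\log|x|+\tau^N/x\big),\qquad\psi_\tau(a',x)=\psi\Big(a',\,x-\sum_{k<N}\tau^{N-k}a_k\Big).$$

This expression is smooth at $\tau=0$. The implicit function theorem gives three families of nondegenerate critical points.

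1. Set $\tau=0$. The $R(d-1,N)$ known critical points of $\psi$ have $x\ne0$, by (5). They persist for small $\omega$.

2. Keep $\tau=0$, and let $a'_0$ be one of the $R(d-1,N-1)$ known critical points of $\psi(\cdot,0)$. With $x=\omega\xi$, the equations are
$$\partial_{a'}\psi(a',\omega\xi)=0,\qquad\partial_x\psi(a',\omega\xi)+1/\xi=0.$$
At $\omega=0$, (5) gives the solution $a'=a'_0$, $\xi=-1/\partial_x\psi(a'_0,0)$. Its Jacobian is block triangular and invertible, so it persists for small $\omega>0$. Fix $\omega$ small enough that families 1 and 2 are disjoint. Both persist for small $\tau>0$.

3. With $x=\tau^N\xi$, the equations are
$$\partial_{a'}\psi_\tau(a',\tau^N\xi)=0,\qquad\tau^N\partial_x\psi_\tau(a',\tau^N\xi)+\omega(\xi^{-1}-\xi^{-2})=0.$$
At $\tau=0$, each $(a'_0,1)$ is a solution with invertible Jacobian. This gives $R(d-1,N-1)$ further points. They differ from the others for small $\tau$, since $x\to0$.

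Only finitely many values of $N$ occur, so one $\omega$ and then one $\tau$ serve for all of them. This completes the induction.

Taking $y_i=(w_i/\lambda_i^s)^{1/2}$ gives $R(d,N)$ fits, which persist for all nearby $(A,y)$. By the upper bound, the pairs with more fits form a null set. That set is semialgebraic, hence nowhere dense. Removing its closure gives the required open set. ∎

## B Proof of the threshold

### B.1 A normal form

Put $u=A^{s/2}z^\star$, $v=A^{s/2}y$ and $F(u)=A^{s/2}z_N$. Let $G=I-\eta A$, so $\|G\|\le1$. Let $\Pi_u$ be the orthogonal projector onto $V_u=\operatorname{span}(Au,\dots,A^Nu)$, and let $E(u)=u-\Pi_uu$. Since $z_N-z^\star=G(\bar z_N-z^\star)$,

$$F(u)=u-GE(u),\qquad L_N=\tfrac12\|A^{-s/2}(F(u)-v)\|^2.$$

The vector $E(u)$ is the shortest $p(A)u$ with $\deg p\le N$ and $p(0)=1$.

**Lemma 3.** The map $E$ is homogeneous of degree one, jointly continuous in $(A,u)$, and rational without poles where $\dim V_u=N$. It satisfies $\|E(u)\|\le(1-1/\kappa)\|u\|$ and is Lipschitz in $u$. If $\kappa\le2$ and $N\ge2$, it has a Lipschitz constant $\Lambda<1$.

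*Proof.* Homogeneity and rationality follow from the definition. The polynomial $1-\lambda/\kappa$ gives the norm bound. If $\dim V_u<N$, some admissible $p$ has $p(A)u=0$. At nearby points $\|E\|\le\|p(A')u'\|\to0$, which proves continuity.

If $A$ has at most $N$ distinct eigenvalues, then $E=0$. Otherwise, let $u$ have a nonzero component in every eigenspace, and write $E(u)=p(A)u$. We recover the Jacobian of Gratton et al. (2014) in these coordinates. First, $dE-p(A)du\in V_u$. Second, differentiating $\langle E,A^ju\rangle=0$ for $1\le j\le N$ gives $\Pi_udE=-\Pi_up(A)du$. Hence

$$DE(u)=(I-2\Pi_u)\,p(A),\qquad\|DE(u)\|=\|p(A)\|.$$

The polynomial $p$ is orthogonal to all polynomials of degree less than $N$, for a positive measure on the spectrum. Its values therefore change sign $N$ times along the spectrum. So its $N$ roots $\zeta$ lie in $(1,\kappa)$, and $\|p(A)\|\le\kappa^N$.

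If $\kappa\le2$, each factor $|1-\lambda/\zeta|$ is at most 1 on the spectrum. If also $N\ge2$, the largest root exceeds the second smallest distinct eigenvalue $\mu>1$. Its factor is at most $\Lambda=\max(1/2,\,2/\mu-1)<1$.

The excluded vectors form finitely many proper subspaces. A segment with endpoints outside them meets them finitely often. Integrating along such segments and using continuity gives the Lipschitz bounds. ∎

**Proof of Theorem 2(a).** The map $F$ is the identity minus a strict contraction. ∎

### B.2 Matrices with $N+1$ eigenvalues

Let $A$ have eigenvalues $\lambda_0<\dots<\lambda_N$, where $\lambda_0$ has multiplicity $d-N$. Write $u=(u_0,\dots,u_N)$ with $u_0\in\mathbb R^{d-N}$, and read $1/u_0$ as $u_0/|u_0|^2$. Put

$$g_i=1-\eta\lambda_i,\qquad\gamma_i=\prod_{j\ne i}\frac{\lambda_j}{\lambda_j-\lambda_i}.$$

The sign of $\gamma_i$ is $(-1)^i$. Lagrange interpolation gives $\sum_i\gamma_ih(\lambda_i)=h(0)$ for $\deg h\le N$.

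If some $u_i=0$, then $E(u)=0$. Otherwise, the components of $u$ span a space of dimension $N+1$. Inside it, the vector $(\gamma_i/u_i)_i$ spans the orthogonal complement of $V_u$ and has inner product 1 with $u$. Therefore

$$F_i(u)=u_i-\frac{g_i\gamma_i\,t(u)}{u_i}=\Big(1-\frac{g_i}{\gamma_i}\pi_i\Big)u_i,\qquad t(u)=\|E(u)\|^2=\Big(\sum_j\frac{\gamma_j^2}{|u_j|^2}\Big)^{-1},\tag{6}$$

where the numbers $\pi_i=\gamma_i^2t/|u_i|^2$ are positive and sum to 1. For CG, a formula of this kind appears in Butler and Denham (2000).

**Choice of spectrum.** Let $\kappa>2$. Fix an interval $J=[\mu_-,\mu_+]\subset(2,\kappa)$ on which $|1-\eta\lambda|\ge g_*>0$. Fix $\nu\in(1,\mu_-/2)$ and put $\beta=\mu_-/\nu-1>1$. Place $m+1$ *upper* eigenvalues in $J$ with spacing $|J|/m$, and $N-m$ distinct *lower* eigenvalues in $(1,\nu]$.

For the $j$-th upper index $i$, where $0\le j\le m$, the inequality $j!(m-j)!\ge(m/2e)^m$ gives

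$$|\gamma_i|\le\beta^{-(N-m)}\frac{(m\mu_+/|J|)^m}{j!(m-j)!}\le\beta^{-(N-m)}\Big(\frac{2e\mu_+}{|J|}\Big)^m.\tag{7}$$

Take $m=\lfloor c_1N\rfloor$ with $c_1>0$ small enough. Then $|\gamma_i|\le\varepsilon:=\beta^{-N/2}$ for all upper $i$. Below, $N$ is large and implicit constants depend only on $\kappa$ and $\eta$.

**A change of variables.** Let $T$ be a nonempty set of upper indices. For $\xi$ with nonzero components, put

$$P=\sum_{i\in T}\xi_i^2/g_i^2,\qquad S=\sum_{i\notin T}\gamma_i^2/|\xi_i|^2.$$

Where $4PS<1$, the number $t=2P/(1+\sqrt{1-4PS})\in[P,2P]$ solves $t=P+St^2$. Define $u=U_T(\xi)$ by

$$u_i=-g_i\gamma_it/\xi_i\quad(i\in T),\qquad u_i=\xi_i\quad(i\notin T).$$

Then $\sum_i\gamma_i^2/|u_i|^2=P/t^2+S=1/t$, so $t(u)=t$. In particular $u$ determines $\xi$, and $U_T$ is open by invariance of domain. By (6),

$$F_i(U_T(\xi))=\xi_i-g_i\gamma_it/\xi_i\qquad\text{for every }i.\tag{8}$$

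**Proof of Theorem 2(b).** Take $v_i=1$ for upper $i$ and $|v_i|=1+|\gamma_i|/\varepsilon$ for lower $i$. Let $Q=\{\xi:|\xi_i-v_i|\le1/2\text{ for all }i\}$.

On $Q$ we have $|\gamma_i|/|\xi_i|\le2\varepsilon$, $1/4\le P=O(N)$ and $S=O(N\varepsilon^2)$. So $U_T$ is defined near $Q$, and

$$|F_i(U_T(\xi))-\xi_i|=O(N\varepsilon).\tag{9}$$

Thus $\xi\mapsto v+\xi-F(U_T(\xi))$ maps $Q$ into its interior. Brouwer's fixed-point theorem gives a fit in $U_T(Q)$.

On $U_T(Q)$ we have $|u_i|=O(N\varepsilon)$ for $i\in T$, and $|u_i|\ge1/2$ otherwise. These sets are therefore disjoint, and there are at least $2^{m+1}-1$ fits. By joint continuity, the same argument with the same maps $U_T$ applies to all nearby problems.

At these fits, (9) also gives $u_i=v_i+O(N\varepsilon)$ for $i\notin T$. For the unperturbed matrix the solver is exact after $N+1$ steps, which proves (2). ∎

## C Proofs for Anderson acceleration and Broyden's methods

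**Proof of Lemma 2.** The methods are arithmetic, since least-squares problems can be solved by elimination. Take $\mathcal O=\{A:\epsilon:=\|I-\eta A\|<1/3\}$. The following residual estimates are standard (Toth and Kelley, 2015; Broyden et al., 1973).

- For Anderson acceleration, $r_{k+1}=(I-\eta A)f(\bar z_k,\theta)$, so $\|r_{k+1}\|\le\epsilon\|r_k\|$.
- For the first Broyden method, $B_{k+1}-A$ is $B_k-A$ times an orthogonal projector. Hence $\|\eta(B_k-A)\|\le\epsilon$ and $\|(\eta B_k)^{-1}\|\le1/(1-2\epsilon)$. Since $r_{k+1}=(B_k-A)B_k^{-1}r_k$, the residual contracts by $\epsilon/(1-2\epsilon)<1$.
- For the second, $I-AH_{k+1}$ is $I-AH_k$ times an orthogonal projector. Since $r_{k+1}=(I-AH_k)r_k$, the residual contracts by $\epsilon$.

This gives the required inequality in the norm $\|A\cdot\|$.

For continuity, fix $\theta$. Let $k\le N$ be the first index with $r_k=0$, or $k=N$ if there is none. For $j<k$, the Broyden steps $\delta_j$ are nonzero, because the residual strictly decreases. The Anderson windows of index $j<k$ are affinely independent, by induction: $\|r_j\|<\|f(\bar z_{j-1},\theta)\|$ places $z_j$ outside the affine hull of the previous window. In all cases $z_k$ is continuous at $\theta$. If $k<N$, then $\|r_N(\theta')\|\le\|r_k(\theta')\|\to0$ as $\theta'\to\theta$, so $z_N$ is continuous there too. ∎

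**Proof of Theorem 3.** Let $n=d^2+d$ and $\Gamma(A,\theta)=(A,z_N(\theta))$. This is a semialgebraic map on a subset of $\mathbb R^n$. Follow the branch of the program on which each tested rational function is nonzero unless it vanishes identically. This shows that, off a hypersurface $\{h=0\}$, $\Gamma$ agrees with a real rational map $Z$ that has no poles there. The image under $\Gamma$ of the real points of $\{h=0\}$ has dimension less than $n$, so it lies in a proper algebraic set $\Sigma_1$.

For $A\in\mathcal O$ and $\tau\in[0,1]$, we have $\|z^\star+\tau(z_N-z^\star)\|\ge(1-\rho)\|z^\star\|$. So $z_N$ is properly homotopic to $A^{-1}$. It has topological degree $\pm1$ and is onto. The image of $Z$ thus contains $(\mathcal O\times\mathbb R^d)\setminus\Sigma_1$, and $Z:\mathbb C^n\setminus\{h=0\}\to\mathbb C^n$ is dominant.

A dominant morphism between irreducible complex varieties of equal dimension is generically finite and unramified. So, outside a proper algebraic set $\Sigma\supset\Sigma_1$, every point has the same finite number $\delta$ of preimages under $Z$, all with invertible Jacobian.

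For real $(A,y)\notin\Sigma$, the fits are exactly the real preimages. The other preimages come in conjugate pairs, so the number of fits is congruent to $\delta$ modulo 2. Now choose such a pair with $A\in\mathcal O$. The Jacobian signs at its fits sum to $\pm1$, so their number is odd. Hence $\delta$ is odd. ∎

## D Implicit differentiation proofs

In the coordinates of Appendix B, (3) is the iteration of

$$\Phi(u)=u-\alpha A^{-2}(F(u)-v).$$

Its fixed points are exactly the fits.

### D.1 Proof of Theorem 4(a)

Since $z_N$ is a homeomorphism, local minimizers of $L_N$ correspond to local minimizers of $\ell$.

Let $u^*$ be the fit, $x=u-u^*$ and $\phi=F(u)-v$. Lemma 3 gives $\|x-\phi\|\le\Lambda\|x\|$, that is, $2\langle x,\phi\rangle\ge(1-\Lambda^2)\|x\|^2+\|\phi\|^2$. For $\alpha\le1$,

$$\|A(\Phi(u)-u^*)\|^2=\|Ax\|^2-2\alpha\langle x,\phi\rangle+\alpha^2\|A^{-1}\phi\|^2\le\Big(1-\frac{\alpha(1-\Lambda^2)}4\Big)\|Ax\|^2.\qquad∎$$

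### D.2 Proof of Theorem 4(b)

Use the problem from the proof of Theorem 2(b). The signs of $g_i\gamma_i$ alternate along the upper indices, so some upper $k$ has $b:=-g_k/\gamma_k>0$. Change $v_k$ to $0$.

**Spurious minima.** Let $T\ni k$ be a set of at least two upper indices. Define

$$Q'=\{\xi:|g_k\gamma_k|\le\xi_k\le1/2,\ \ |\xi_i-v_i|\le1/2\text{ for }i\ne k\}.$$

The bounds on $P$ and $S$ still hold on $Q'$, and so does (9) for $i\ne k$. By (8), $F_k=\xi_k+|g_k\gamma_k|t/\xi_k>0$, with $t\ge1/4$.

It follows that $\|F(U_T(\xi))-v\|\ge1/4$ on the whole boundary of $Q'$. At the interior point $\xi=v+\sqrt\varepsilon\,e_k$, this norm is $O(N\sqrt\varepsilon)$. Since

$$\kappa^{-s}\|F-v\|^2\le2L_N\le\|F-v\|^2,$$

the loss at that point is strictly below its minimum on the boundary. As $U_T$ is open, $L_N$ has a local minimizer in $U_T(Q')$. Its loss is positive, because $F_k>0=v_k$.

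The sets $U_T(Q')$ are disjoint, so there are $2^m-1$ such minimizers. The strict inequalities used here hold on compact sets, so they persist for nearby problems.

**Global convergence of IFT descent.** Take $\alpha=1/(1+b)$ and $q=1-\alpha/\kappa^2$. By (6), $F_k(u)$ is $u_k$ times a number in $[1,1+b]$, and $\|E(u)\|\le|u_k|/|\gamma_k|$. Thus

$$|\Phi_k(u)|\le q|u_k|,\qquad\|\Phi(u)-v\|\le q\|u-v\|+|u_k|/|\gamma_k|.$$

Since $|u_k|\le\|u-v\|$, we obtain $\|\Phi^n(u)-v\|\le(q^n+nq^{n-1}/|\gamma_k|)\|u-v\|$. Fix $n$ so that this factor is at most $1/4$.

Let $\tilde\Phi$ be the update for a nearby problem. Homogeneity and joint continuity give $\|\tilde\Phi(u)-\Phi(u)\|\le\delta(1+\|u-v\|)$, with $\delta$ arbitrarily small. As $\Phi$ is Lipschitz, there is a constant $C$ such that, for small $\delta$,

$$\|\tilde\Phi^n(u)-v\|\le\tfrac12\|u-v\|+C\delta.$$

Every orbit therefore enters the ball of radius $3C\delta$ around $v$.

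We have $\dim V_v=N$, so the update is jointly smooth near $(A,v)$. Formula (6) gives $DF(v)=I+be_ke_k^\top$, hence $\|D\Phi(v)\|\le q$. For all sufficiently close problems, $\tilde\Phi$ is therefore a contraction of a fixed ball around $v$ into itself. All orbits converge to its fixed point, which must be the only fit. ∎

### D.3 Proof of Theorem 4(c)

**Tuning the spectrum.** Use the spectrum of Appendix B.2 with $m=3$. Among the four upper indices, there are three consecutive ones $k$, $j=k+1$ and $j+1$ at which $g_i\gamma_i$ has signs $-,+,-$. By (7), for large $N$ we have $b:=-g_k/\gamma_k>16$ and $g_j/\gamma_j>1$.

Move $\lambda_j$ up towards $\lambda_{j+1}$. Then $|\gamma_k|$ decreases, so $b$ stays above 16, while $g_j/\gamma_j\to0$. By continuity, we can stop where $g_j/\gamma_j=b/(1+b)$.

**A planar map.** Keep only the indices $j$ and $k$ in (6), so that $\pi_j=1-\pi_k$. Writing $\pi=\pi_k$, the resulting map is

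$$\hat F(u_j,u_k)=(1+b\pi)\Big(\frac{u_j}{1+b},\,u_k\Big).$$

Since $\pi$ is constant along rays, $\hat F$ is injective, with Jacobian determinant $(1+b\pi)^2/(1+b)>0$. Also $u_j\partial_j\pi=-u_k\partial_k\pi=2\pi(1-\pi)$. Choose a point $\hat u$ with $\pi=1/4$. There,

$$\partial_j\hat F_j=\frac{1+5b/8}{1+b}\le1,\qquad\partial_k\hat F_k=1-\frac b8.$$

As $\lambda_k<\lambda_j$, the matrix $\operatorname{diag}(\lambda_j^{-2},\lambda_k^{-2})D\hat F(\hat u)$ has trace at most $\lambda_k^{-2}(2-b/8)<0$. It therefore has an eigenvalue with negative real part.

**The full problem.** Set $(v_j,v_k)=\hat F(\hat u)$, and take $|v_i|=Y$ for all other $i$. We let $Y\to\infty$. At any fit, no $u_i$ vanishes, and (6) gives

$$|v_j|\le|u_j|\le(1+b)|v_j|,\qquad\frac{|v_k|}{1+b}\le|u_k|\le|v_k|,\qquad|u_i|\ge\frac{Y}{1+1/|\gamma_i|}\quad(i\ne j,k).$$

Hence $t\le u_k^2/\gamma_k^2$ is bounded, and $x_i:=u_i-v_i=g_i\gamma_it/u_i\to0$ for $i\ne j,k$. In the coordinates $(u_j,u_k,x)$, all fits thus lie in a fixed compact subset of $\{u_ju_k\ne0\}$.

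On this open set, $F-v$ converges locally in $C^1$ to $(\hat F(u_j,u_k)-\hat F(\hat u),\,x)$. The limit has a single zero, which is nondegenerate. So for large $Y$ there is exactly one fit $u^*$. Moreover, $DF(u^*)$ is invertible, and $A^{-2}DF(u^*)$ has an eigenvalue with negative real part.

These three properties persist for nearby problems. Indeed, $\|F(u)\|\ge\|u\|/\kappa$ and joint continuity force their fits to lie near $u^*$, where the implicit function theorem applies. Invertibility of $DF(u^*)$ makes the Hessian of $L_N$ positive definite.

**Non-convergence.** We follow the argument of Lee et al. (2016). For every $\alpha>0$, $D\Phi(u^*)$ has an eigenvalue of modulus greater than 1. It is invertible for all but at most $d$ values of $\alpha$. For the remaining $\alpha$, the center-stable manifold theorem (Shub, 1987, Theorem III.7) applies: the points whose orbits stay in a small neighborhood of $u^*$ lie in a submanifold $W$ of positive codimension.

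Outside a proper algebraic set, $\Phi$ is rational, and its Jacobian determinant is nonzero at $u^*$. So $\Phi$ is a local diffeomorphism almost everywhere, and preimages of null sets are null. A convergent orbit must converge to $u^*$, so it starts in the null set $\bigcup_{n\ge0}\Phi^{-n}(W)$. ∎

## E Extended related works

**Differentiating through solvers.** Ramzi et al. (2023) extend time-invertibility to gradient-based methods through residual polynomials. That argument needs the polynomial to be independent of $\theta$, which excludes the solvers studied here. Scieur et al. (2022) and Mehmood et al. (2026) analyze transient errors in unrolled Jacobians. Theorem 4 concerns the training landscape and dynamics, and holds for all large $N$.

**Partial least squares.** This estimator is CG applied to the normal equations, and the $\sigma_i$ of Lemma 1 are its shrinkage factors. They are known to exceed 1 and even to be negative. Foschi (2025) determines their range and the data that share given shrinkage factors. Theorem 1 instead counts the least-squares estimates that share a given partial least-squares estimate.

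**Likelihood degrees.** Sturmfels et al. (2020) asked for the number of complex critical points of linear covariance models. Coons et al. (2020) obtained $2d-3$ for two-dimensional models. The complex count for diagonal models, its deletion–contraction recurrence and its odd parity are due to Eur et al. (2021). What we add in Theorem 1 is the correspondence with Krylov solvers and the realization of the full count by real points, for suitable nodes and weights.
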